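# HOW A HILL PLOT CAN MISS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drees, de Haan and Resnick compared Hill plots by the time they spend within $\epsilon k_n^{-1/2}$ of the true extreme value index, where $k_n$ is the optimal order of the number of order statistics. We ask how often this time is zero. We keep their assumptions: iid data, a second order condition with rate function $A$ and index $\rho$, a plot cut off at an intermediate level beyond $k_n$ and, if $\rho=0$, monotone $|A|$ and $\epsilon<1$. The probability of missing the strip is then asymptotic to a multiple of $k_n^{-1/3}$, and we identify the constant. As the sample grows, the plot almost surely lies entirely on one side of the true value infinitely often if and only if $\int^\infty|A(t)|\log^2|A(t)|\,dt/t=\infty$. For $|A(t)|\sim c(\log t)^{-a}$ this happens exactly when $a\le1$, and the strip is missed infinitely often exactly when $a\le3/2$.

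*AMS subject classifications.* Primary 60G70; secondary 60F15, 60G50, 62G32.

*Key words and phrases.* Hill plot, occupation time, persistence, integral test, second order regular variation.

## 1. Introduction

The tail index of insurance claims, financial returns or network traffic is often read off a graph. The reader takes for granted that the correct value appears somewhere in the picture, and that the only difficulty is to tell where. This paper examines that premise.

Let $X_1,X_2,\dots$ be positive iid random variables whose tail $1-F$ is regularly varying with index $-1/\gamma$. If $X_{(1)}\ge\dots\ge X_{(n)}$ are the order statistics of the first $n$ observations, the Hill estimators of $\gamma$ are
$$H_{k,n}=\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k+1)}},\qquad 1\le k<n .$$
The Hill plot displays them against $k$, and the altHill plot of Resnick and Stărică (1997) displays them against $\log k$. Drees, de Haan and Resnick (2000) compared the two through the occupation times
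$$\mathrm{PERHILL}=\frac1{l_n}\sum_{k\le l_n}1_{\{|H_{k,n}-\gamma|\le\epsilon k_n^{-1/2}\}},\qquad
\mathrm{PERALT}=\frac1{\log(l_n+1)}\sum_{k\le l_n}\log\frac{k+1}k\,1_{\{|H_{k,n}-\gamma|\le\epsilon k_n^{-1/2}\}} .$$
Here $k_n$ balances bias and standard deviation, and $l_n$ is a cutoff with $k_n\ll l_n\ll n$. They found the limit laws of both quantities under a second order condition.

The two occupation times vanish on the same event,
$$\mathcal M_n(\epsilon)=\{|H_{k,n}-\gamma|>\epsilon k_n^{-1/2}\text{ for all }k\le l_n\}.$$
On this event no choice of axis helps, and no rule for selecting $k\le l_n$ reaches the accuracy $\epsilon k_n^{-1/2}$. A related failure is that the plot never crosses the true value:
$$\mathcal O_n=\{H_{k,n}\ge\gamma\text{ for all }k\le l_n\}\cup\{H_{k,n}\le\gamma\text{ for all }k\le l_n\}.$$
How likely are these events, and do they stop occurring as data accumulate?

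We answer under the hypotheses of those limit laws, which are recalled in Section 2. The probability of $\mathcal O_n$ has order $k_n^{-1/2}$. That of $\mathcal M_n(\epsilon)$ has the larger order $k_n^{-1/3}$, because the early part of the plot can jump over the strip (Theorem 1). An exact integral test decides whether $\mathcal O_n$ occurs infinitely often (Theorem 2). Under the same hypotheses, it does so whenever $x^{1/\gamma}(1-F(x))$ has no finite positive limit, and also for some tails that are asymptotically Pareto. For $\mathcal M_n(\epsilon)$ we find the critical exponent in the corresponding test (Theorem 3), though not the exact test.

We know of no earlier treatment of these questions. The Brownian approximations of Mason and Turova (1994), Kaufmann and Reiss (1998) and Drees et al. (2000) do not answer them. At the ranks $k\asymp k_n^{1/3}$, which decide Theorem 1, their error is wider than the strip. Almost sure results such as Deheuvels, Haeusler and Mason (1988), and the deviation results of Gösgens, van Parys and Zwart (2026), follow one point of the plot for each $n$. Work on adaptive estimation (Drees and Kaufmann, 1998; Boucheron and Thomas, 2015; Lederer, Sabourin and Taheri, 2025) concerns the error at a point selected from the data.

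Our tools come from the theory of random walks. Walks avoiding a fixed bounded set were studied by Vysotsky (2015), and more general absorption by Buck (2018); there the exponent is $1/2$. Lemma 2 adapts an argument of Denisov, Sakhanenko and Wachtel (2018) for moving boundaries. The combination of time slicing and second moments in Theorem 2 is borrowed from work on dynamical random walks (Benjamini et al., 2003; Khoshnevisan, Levin and Méndez-Hernández, 2005).

## 2. Results

Let $U(t)=F^{\leftarrow}(1-1/t)$. We assume throughout that
$$\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0,\tag{2.1}$$
where $\gamma>0$, $\rho\le0$, and $A(t)\to0$ is eventually of constant sign $\sigma\in\{-1,1\}$. If $\rho=0$, the right side is read as $\log x$ and $|A|$ is assumed eventually nonincreasing. The integer sequences $k_n$ and $l_n$ tend to infinity, are $o(n)$, and satisfy
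$$k_n^{1/2}|A(n/k_n)|\to1,\qquad l_n/k_n\to\infty .\tag{2.2}$$
We call $\epsilon>0$ *admissible* if $\rho<0$ or $\epsilon<1$.

Let $W$ be a standard Brownian motion. For a locally Lipschitz function $f$ with $f(0)=0$, put
$$\Theta_K(f)=\lim_{y\downarrow0}\frac1yP\{y+W(t)>f(t),\ 0\le t\le K\},\qquad \Theta(f)=\lim_{K\to\infty}\Theta_K(f).$$
The first limit exists by Lemma 3, and the second by monotonicity. The relevant boundaries are
$$f_\pm(t)=\frac1\gamma\Big(\epsilon t\mp\frac{t^{1-\rho}}{1-\rho}\Big).$$

**Theorem 1.** *Assume (2.1) and (2.2). Then $P(\mathcal O_n)\asymp k_n^{-1/2}$, and for admissible $\epsilon$,*
$$k_n^{1/3}P(\mathcal M_n(\epsilon))\longrightarrow\Gamma(2/3)\Big(\frac{\gamma}{6\epsilon}\Big)^{1/3}\,\frac{\Theta(f_+)+\Theta(f_-)}2\in(0,\infty).\tag{2.3}$$
*If $\rho=0$, the limit equals $\Gamma(2/3)(1-\epsilon)(6\epsilon\gamma^2)^{-1/3}$.*

DISCUSSION:

(1) The exponent has a simple explanation. The estimator $H_{k,n}$ falls in the strip with probability of order $(k/k_n)^{1/2}$, so the first $j$ points produce about $j^{3/2}k_n^{-1/2}$ hits. Up to $j\asymp k_n^{1/3}$ the plot can therefore cross the strip unnoticed. It must then stay on one side until rank $k_n$, which has probability of order $(j/k_n)^{1/2}=k_n^{-1/3}$.

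(2) The Pareto law is excluded by (2.1), but Steps 1–3 of the proof apply to it with zero bias. For the whole plot they give, with $\mathcal Z$ standard normal,
$$P\{|H_{k,n}-\gamma|>\epsilon\gamma(n-1)^{-1/2}\text{ for all }k<n\}\sim2\,\Gamma(2/3)\,E(\mathcal Z-\epsilon)^+\,(6\epsilon n)^{-1/3}.$$

Next we follow one growing sample.

**Theorem 2.** *Assume (2.1) and (2.2). The probability that $\mathcal O_n$ occurs infinitely often is $0$ or $1$ according as*
$$\int^\infty|A(t)|\log^2|A(t)|\,\frac{dt}t\tag{2.4}$$
*converges or diverges. If it diverges and $0<\epsilon<1$, then almost surely there are infinitely many $n$ such that $\sigma(H_{k,n}-\gamma)>\epsilon k_n^{-1/2}$ for all $k\le l_n$.*

**Theorem 3.** *Assume (2.1) and (2.2).*

(i) *If $\int^\infty|A(t)|^p\,dt/t<\infty$ for some $p\in(0,2/3)$, then for every $\epsilon>0$, almost surely $\mathcal M_n(\epsilon)$ occurs only finitely often.*

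(ii) *If $\int^\infty|A(t)|^{2/3}\,\big|\log|A(t)|\big|^{-1}dt/t=\infty$, then for every $0<\epsilon<1$, almost surely $\mathcal M_n(\epsilon)$ occurs infinitely often.*

DISCUSSION:

(1) If $\rho<0$, all these integrals converge, and both kinds of failure eventually stop.

(2) Summing (2.1) along $t=e^i$ shows that $\int^\infty|A|\,dt/t<\infty$ if and only if $t^{-\gamma}U(t)$ has a finite positive limit. So (2.4) diverges unless the tail is asymptotically Pareto. The factor $\log^2|A|$ makes the test strictly more demanding: for $A(t)=(\log t)^{-1}(\log\log t)^{-b}$ the tail is asymptotically Pareto when $b>1$, but the plot is one-sided infinitely often when $b\le3$.

(3) If $|A(t)|\sim c(\log t)^{-a}$ and $0<\epsilon<1$, then $\mathcal O_n$ occurs infinitely often exactly when $a\le1$, and $\mathcal M_n(\epsilon)$ exactly when $a\le3/2$.

(4) Drees et al. illustrate the merit of the altHill plot with the perturbed Pareto law $U(t)=t\log t$. Here $\gamma=1$, $A(t)=1/\log t$ and $k_n\sim\log^2n$. For $0<\epsilon<1$,
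$$P\{\mathrm{PERALT}=0\}\sim\Gamma(2/3)(1-\epsilon)(6\epsilon)^{-1/3}(\log n)^{-2/3},$$
and almost surely the plot lies entirely above the strip for infinitely many $n$.

## 3. Proofs

We may replace $A$ by an asymptotically equivalent function. Take a monotone version (Bingham et al., 1987, Theorem 1.5.3, if $\rho<0$), make it constant near $0$, and average it over $[t,et]$. We may thus assume that $|A|$ is positive, nonincreasing and absolutely continuous on $(0,\infty)$, with $|tA'(t)|\le C|A(t)|$.

Write $\kappa=k_n$ and $L=\log\kappa$. An event is *negligible* if its probability is $O(\kappa^{-q})$ for every $q$. The letters $c,C$ denote positive constants independent of $n$, and $n$ is always large.

Let $X_i=U(1/V_i)$ with $V_i$ iid uniform. Let $V_{1,n}<\dots<V_{n,n}$ be the ordered values, and $V_{n+1,n}=1$. The variables $\xi_j=j\log(V_{j+1,n}/V_{j,n})$ are iid standard exponential; we extend them to an infinite iid sequence. Put
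$$S_k=S_k^{(n)}=\sum_{j\le k}(\xi_j-1),\qquad Y_k=\frac{k(H_{k,n}-\gamma)}\gamma=S_k+R_k,$$
which defines $R_k$. For real $k>0$ put
$$b_k=\frac{kA(n/k)}{\gamma(1-\rho)},\qquad w_k=\frac{\epsilon k}{\gamma\sqrt\kappa}.$$
The plot hits the strip at $k$ if and only if $|Y_k|\le w_k$. For fixed $K$, the function $k\mapsto b_k$ has Lipschitz constant $O(\kappa^{-1/2})$ on $[0,K\kappa]$. Moreover $\kappa^{-1/2}(w_{\kappa t}\mp|b_{\kappa t}|)\to f_\pm(t)$ locally uniformly.

We use the following standard facts. The density of $S_j$ is at most $Cj^{-1/2}$ and obeys the local limit theorem. By the inequalities of Bernstein and Hájek–Rényi,
$$P\Big\{\max_{k\le j}|S_k|>x\Big\}\le2e^{-c\min(x^2/j,\,x)},\qquad P\Big\{\sup_{k\ge j}|S_k|/k\ge x\Big\}\le\frac C{jx^2}.\tag{3.1}$$
Also $P\{\pm S_k\ge0,\ k\le j\}\asymp j^{-1/2}$ (Feller, 1971, XII.7). Harris' inequality says that increasing functions of independent variables are nonnegatively correlated.

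Finally, the theorems of Komlós, Major and Tusnády (1975, 1976) give two couplings, valid outside negligible events:

- $|S_{\lfloor t\rfloor}-W(t)|\le L^2$ for $t\le K\kappa$.
- The centered partial sums of $\kappa$ iid Bernoulli($\theta$) variables stay within $L^3$ of $\sqrt{\theta(1-\theta)}$ times a Brownian motion, uniformly in $\theta$. This follows from their approximation by a Kiefer process.

**Lemma 1.** (i) *For each $D$ there is $C$ such that $|R_k|\le C\kappa^{-1/2}(k+|S_k|)$ whenever $V_{k+1,n}\le D\kappa/n$.*

(ii) *For $\delta,\eta>0$, outside a negligible event $|R_k-b_k|\le\eta|b_k|$ for $\kappa^\delta\le k\le l_n$.*

(iii) *For admissible $\epsilon$ there are $K_0,c$ such that, outside a negligible event, $\sigma R_k\ge w_k+ck\kappa^{-1/2}$ for $K_0\kappa\le k\le l_n$.*

*Proof.* Let $r(t,x)$ be the numerator in (2.1). Then
$$\gamma R_k=\sum_{i\le k}r(1/V_{k+1,n},\,V_{k+1,n}/V_{i,n}).$$
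Convergence in (2.1) is locally uniform, $r(t,xy)=r(t,x)+r(tx,y)$, and $|A|$ is monotone. Hence $|r(t,x)|\le C|A(t)|(1+\log x)$ for $x\ge1$ and large $t$. This gives $|R_k|\le C|A(1/V_{k+1,n})|(2k+S_k)$, and (i) follows.

For (ii) we use that, for every $\iota>0$,
$$\sup_{x\ge1}x^{-\iota}\Big|r(t,x)-A(t)\frac{x^\rho-1}\rho\Big|=o(A(t))$$
(Drees, 1998, Lemma 2.1). The $k$ ratios $V_{k+1,n}/V_{i,n}$ are distributed as an ordered standard Pareto sample. Under that law, $(x^\rho-1)/\rho$ has mean $1/(1-\rho)$ and all moments. Given $q$, choose $\iota$ so that $x^\iota$ has $2q$ moments.

The sample averages of these two functions deviate from their means by a fixed amount with probability $O(k^{-q})$. The same bound holds for the deviation of $nV_{k+1,n}/k$ from $1$. Summing over $k\ge\kappa^\delta$ and using the regular variation of $A$ proves (ii).

For (iii), choose $K_0$ with $K_0^{-\rho}/(1-\rho)>\epsilon$. Then apply (ii) and the monotonicity of $|A|$. □

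The event $\{V_{k+1,n}>2K\kappa/n\text{ for some }k\le K\kappa\}$ is negligible. Where the bound in (i) holds, we have for either sign $s$
$$sY_k\ge0\ \Rightarrow\ sS_k\ge-Ck\kappa^{-1/2},\qquad |Y_k|\le w_k\ \Rightarrow\ |S_k|\le Ck\kappa^{-1/2}.\tag{3.2}$$

**Lemma 2.** *Let $s=\pm1$, $y\ge0$, and let $g\ge0$ be nondecreasing. Put $T=\min\{k\ge1:y+sS_k<-g(k)\}$ and $I=\lceil\log_2j\rceil$. Then, with an absolute constant $C$,*
$$\sqrt j\,P\{T>j\}+E[|y+sS_j|;T>j]\le C(1+y)\prod_{i=0}^I\big(1+Cg(2^i)2^{-i/2}\big).$$

*Proof.* Increasing $g$, we may assume that it equals $g(2^i)$ on $(2^{i-1},2^i]$. Let $u_k=E[y+sS_k+g(k);T>k]$. Harris' inequality gives
$$u_k\ge P\{T>k\}\,E(sS_k)^+\ge c\sqrt k\,P\{T>k\}.$$
The overshoot at time $T$ is at most $1$ if $s=1$, and standard exponential if $s=-1$. Optional stopping therefore yields $u_k\le y+1+Eg(T\wedge k)$. For $k\le2^I$,
$$Eg(T\wedge k)\le g(1)+\sum_{i=1}^Ig(2^i)P\{T>2^{i-1}\}\le g(1)+C\sum_{i=1}^Ig(2^i)2^{-i/2}u_{2^{i-1}}.$$
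Induction on $I$ bounds both $u_j$ and $Eg(T\wedge j)$ by the stated product. Finally, $E[|y+sS_j|;T>j]\le u_j+Eg(T\wedge j)$. □

In particular, if $g(k)=Dk\kappa^{-1/2}$ and $j\le\kappa$, the product is bounded, so that
$$P\{T>j\}\le C(1+y)j^{-1/2},\qquad E[|y+sS_j|;T>j]\le C(1+y).\tag{3.3}$$

**Lemma 3.** *Let $0<y_n\to0$ and $K_n\to K>0$. Let $f_n\to f$ uniformly on $[0,K+1]$, where all these functions are Lipschitz and $|f_n(t)|\le Dt$. Then*
$$y_n^{-1}P\{y_n+W(t)>f_n(t),\ t\le K_n\}\to\Theta_K(f)\in(0,\infty),$$
*and $\Theta_K(f_n)\to\Theta_K(f)$.*

*Proof.* Let $\mathcal R^y$ be a three-dimensional Bessel process started at $y$. We use Girsanov's theorem and the representation of $\mathcal R^y$ as an $h$-transform of killed Brownian motion. They show that the left side equals
$$E\Big[\frac{\exp\{D(\mathcal R^{y_n}_{K_n}-y_n)-D^2K_n/2\}}{\mathcal R^{y_n}_{K_n}};\ \mathcal R^{y_n}_t>f_n(t)+Dt,\ 0<t\le K_n\Big].$$
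Couple the processes so that $\mathcal R^0\le\mathcal R^y\le\mathcal R^0+y$. Then the integrands are bounded in $L^2$.

Since $\mathcal R_t^0/t\to\infty$ as $t\downarrow0$, the constraint holds automatically on a random initial interval that does not depend on $n$. For each rational $s\in(0,K)$, the minimum of $\mathcal R^0_t-f(t)-Dt$ over $[s,K]$ has no atom, by absolute continuity with respect to Brownian motion. So the integrands converge almost surely, and the limit is the same expression with $0,f,K$ in place of $y_n,f_n,K_n$.

The argument also applies with $y_n=0$, which gives continuity in $f$. The limit is positive because $P\{\mathcal R_t^0>2Dt,\ 0<t\le K\}>0$, by time inversion and transience. □

Define
$$\mathcal S_n=\{\sigma S_k\ge0,\ k\le\kappa\},\qquad \mathcal E_n=\mathcal S_n\cap\{\sigma Y_k>w_k,\ k\le l_n\}.$$

**Lemma 4.** *For admissible $\epsilon$, $P(\mathcal E_n)\ge c\kappa^{-1/2}$.*

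*Proof.* Let $K\ge\max(K_0,1)$ and $j=\lfloor K\kappa\rfloor$. By Lemma 1(i) and (iii), for suitable $D=D(K)$ the event $\mathcal E_n$ contains, up to a negligible event,
$$\{\sigma S_k>Dk\kappa^{-1/2},\ k\le j\}\cap\{\sigma S_k>-ck\kappa^{-1/2},\ k>j\}.$$
By (3.1), the second event has probability at least $1/2$ if $K$ is large. By Harris' inequality it remains to bound the first from below.

Put $\mu=1+\sigma D\kappa^{-1/2}$ and rescale the $\xi_i$ by $\mu$. The probability of the first event becomes
$$E\big[\mu^je^{-(\mu-1)(j+S_j)};\ \sigma S_k>0,\ k\le j\big].$$
Here $\mu^je^{-(\mu-1)j}\ge c$. The restricting event has probability at least $cj^{-1/2}$, and by Lemma 2 the conditional mean of $|S_j|$ given this event is at most $C\sqrt j$. Jensen's inequality completes the proof. □

*Proof of Theorem 1.* The order of $P(\mathcal O_n)$ follows from Lemma 4, (3.2) and (3.3).

For (2.3), fix $K,T\ge1$ and put $m=\kappa^{1/3}$, $j=\lfloor Tm\rfloor$. We first replace $R_k$ by $b_k$ and study
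$$Q_K(\epsilon)=\{|S_k+b_k|>w_k,\ k\le K\kappa\}.$$
Let $N$ be the number of $k\le j$ with $|S_k+b_k|\le w_k$, and let
$$Q_K^\pm=\{\pm\sigma(S_k+b_k)>w_k,\ j\le k\le K\kappa\}.$$
Then $Q_K(\epsilon)$ is the disjoint union of $\{N=0\}\cap Q^+_K$, $\{N=0\}\cap Q_K^-$, and an event $J$ on which the walk jumps over the strip after time $j$.

*Step 1: late jumps.* We show that
$$\limsup\kappa^{1/3}P(J)\le C/T,\quad\text{with $C$ independent of $K$ and $T$.}\tag{3.4}$$
Let $G_k=S_k+b_k+w_k$ be the height above the lower edge of the strip. A jump over the strip between times $\kappa/2$ and $K\kappa$ requires an increment of size $c\sqrt\kappa$, and is negligible.

Let $\nu_1<\nu_2<\cdots$ be the times in $(j,\kappa]$ at which $G$ changes sign. At a downward change, $|G_{\nu_i}|\le2$. At an upward change, $G_{\nu_i}$ is standard exponential given the past, so it lands in the strip with conditional probability at least $1-e^{-2w_j}\ge w_j$. Let $N'$ count the changes up to and including the first one that lands in the strip. Since the changes alternate, $EN'\le3/w_j$.

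By (3.3), the excursion starting at $\nu_i$, truncated at time $\kappa$, has conditional mean length at most $C(1+|G_{\nu_i}|)\sqrt\kappa$. The first $N'$ excursions thus have mean total length at most $C\sqrt\kappa/w_j$. On $J\cap\{\nu_1\le\kappa/2\}$ they cover $[\kappa/2,\kappa]$. By Markov's inequality this has probability at most $C/(w_j\sqrt\kappa)\le C/(Tm)$, which proves (3.4).

*Step 2: staying on one side.* Condition on $\pm\sigma S_j=x\sqrt m$, with $x$ in a compact subset of $(0,\infty)$. Couple the walk after time $j$ with Brownian motion. The error $L^2$ is $o(\sqrt m)$, and shifting time by $j$ moves the boundary by $o(1)$. Since $\sqrt{m/\kappa}=\kappa^{-1/3}$, Lemma 3 gives, uniformly in such $x$,
$$\kappa^{1/3}P(Q_K^\pm\mid S_j)\to x\,\Theta_K(f_\pm).$$
For all values of $S_j$, the left side is at most $C(1+|S_j|)/\sqrt m$ by (3.3). It vanishes if $\pm\sigma S_j<-1$. By uniform integrability,
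$$\kappa^{1/3}P(N=0,\ Q_K^\pm)=\Theta_K(f_\pm)\,E\big[(\pm\sigma S_j)^+m^{-1/2};N=0\big]+o(1).\tag{3.5}$$

*Step 3: early crossings.* Let $\mathcal L$ be the local time of $W$ at $0$. Put $c_0=2\epsilon/\gamma$ and $\Lambda_T=c_0\int_0^Tt\,d\mathcal L_t$. Let $\varphi(x)$ be $x^+$ or $x^-$.

Expand $E[\binom Nr\varphi(S_j/\sqrt m)]$ as a sum over hitting times $n_1<\dots<n_r\le j$, with $n_0=0$. Given a hit at $n_{i-1}$, a hit at $n_i$ has probability at most $Cw_j(n_i-n_{i-1})^{-1/2}$. If the gap is of order $m$, this probability is asymptotic to $2w_{n_i}\{2\pi(n_i-n_{i-1})\}^{-1/2}$, because the strips lie within $o(1)$ of $0$.

Now $2w_{tm}=c_0t/\sqrt m$. Hence the sum is at most $C^{r+1}/\Gamma(1+r/2)$, with $C$ depending on $T$, and it converges to
$$c_0^r\int_{0<t_1<\dots<t_r<T}\prod_{i=1}^r\frac{t_i}{\sqrt{2\pi(t_i-t_{i-1})}}\;E\varphi(W(T-t_r))\,dt=\frac{E[\Lambda_T^r\,\varphi(W(T))]}{r!}.$$
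Here $t_0=0$, and the equality is Kac's moment formula. We have $1_{\{N=0\}}=\sum_r(-1)^r\binom Nr$. So, by the symmetry of $W$, the expectation in (3.5) tends to $\frac12E[|W(T)|e^{-\Lambda_T}]$.

By Tanaka's formula, $E[|W(T)|e^{-\Lambda_T}]=E\int_0^Te^{-\Lambda_t}d\mathcal L_t$. The inverse local time $\mathcal L^{-1}$ is a subordinator with Laplace exponent $\sqrt{2\lambda}$. Therefore, as $T\to\infty$, the last expectation increases to
$$\int_0^\infty E\exp\Big(-c_0\int_0^x\mathcal L^{-1}_y\,dy\Big)dx=\int_0^\infty\exp\Big(-\tfrac23\sqrt{2c_0}\,x^{3/2}\Big)dx=\Gamma(2/3)\Big(\frac\gamma{6\epsilon}\Big)^{1/3}.$$
Letting $T\to\infty$ in (3.4) and (3.5), we obtain
$$\kappa^{1/3}P(Q_K(\epsilon))\to\Gamma(2/3)\Big(\frac\gamma{6\epsilon}\Big)^{1/3}\frac{\Theta_K(f_+)+\Theta_K(f_-)}2 .\tag{3.6}$$
By Lemma 3 this limit is continuous in $\epsilon$.

*Step 4: return to the Hill plot.* A hit at some $k\le\kappa^{1/20}$, by $Y_k$ or by $S_k+b_k$, has probability $O(\kappa^{1/10-1/2})=o(\kappa^{-1/3})$. This follows from (3.2) and the density bound. For $\kappa^{1/20}\le k\le K\kappa$, Lemma 1(ii) gives $|R_k-b_k|\le\eta w_k$ outside a negligible event, for any fixed $\eta>0$.

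For $k>K\kappa\ge K_0\kappa$, Lemma 1(iii) shows that a hit implies the event
$$B=\{|S_k|\ge ck\kappa^{-1/2}\text{ for some }k>K\kappa\}.$$
Hence, up to events of probability $o(\kappa^{-1/3})$,
$$Q_K(\epsilon+\eta\epsilon)\setminus B\ \subset\ \mathcal M_n(\epsilon)\ \subset\ Q_K(\epsilon-\eta\epsilon).\tag{3.7}$$

By (3.1), $P(B\mid S_1,\dots,S_\kappa)\le C(1+|S_\kappa|/\sqrt\kappa)/K$. Applying (3.3) from time $j$ gives
$$P(B\cap Q_1^\pm)\le CK^{-1}\kappa^{-1/2}E(1+|S_j|)\le CK^{-1}\sqrt T\,\kappa^{-1/3}.$$
Together with (3.4), this shows that
$$\limsup\kappa^{1/3}P\big(B\cap Q_K(\epsilon+\eta\epsilon)\big)\le C(1/T+\sqrt T/K).$$
Let $\eta\to0$, then $K\to\infty$, then $T\to\infty$. Now (3.6) and (3.7) give the convergence in (2.3).

For admissible $\epsilon$ we have $f_+(t)\le-ct$ for large $t$. So $P\{W(t)>f_+(t),\ t\ge K\}>0$ for large $K$, and Harris' inequality gives $\Theta(f_+)>0$. Finally, the first passage formula for Brownian motion with drift shows that the boundary $t\mapsto-\mu t$ has $\Theta_K=2E(\mu+W(K)/K)^+$, which tends to $2\mu^+$. This gives the value for $\rho=0$. □

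The assertions of Theorems 2 and 3 do not change if $k_n$ is replaced by an equivalent sequence, and (2.2) determines $k_n$ up to equivalence. From now on we take
$$k_n=\max\{k:k^{1/2}|A(n/k)|\le1\}.$$
This sequence is nondecreasing and satisfies $k_r\le(r/n)(k_n+1)$ for $r\ge n$. It is slowly varying if $\rho=0$.

Let $\psi$ be increasing near $0$ and regularly varying there with positive index. Substitute $n=t/A(t)^2$, so that $k_n\sim A(t)^{-2}$ and $dn/n=dt/t-2\,d|A|/|A|$. Since $\int_0\psi(x)\,dx/x<\infty$, the three expressions
$$\int^\infty\psi(|A(t)|)\frac{dt}t,\qquad\sum_n\frac{\psi(k_n^{-1/2})}n,\qquad\sum_i\psi(k_{2^i}^{-1/2})\tag{3.8}$$
converge or diverge together.

To compare different sample sizes we use an additive form of the walk:
$$Z_{n,r}(v)=\sum_{n<i\le r}\Big(\log\frac v{V_i}-1\Big)1_{\{V_i<v\}},\qquad Z_n=Z_{0,n},\qquad 0<v\le1 .$$
The summands have mean zero. The function $Z_n$ vanishes up to $V_{1,n}$, and
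$$Z_n\text{ increases from }S^{(n)}_{k-1}-1\text{ to }S^{(n)}_k\text{ on }(V_{k,n},V_{k+1,n}].\tag{3.9}$$
For $0<\tau\le1$, call $\{r:n\le r\le(1+\tau)n\}$ a *slice*. For $k\le\kappa$ put $v_k=2(k+L^2)/n$, and let $\Delta_k$ be the supremum of $|Z_{n,r}(v)|$ over $v\le v_k$ and $r$ in the slice. The $\Delta_k$ are nondecreasing in $k$ and independent of $V_1,\dots,V_n$.

**Lemma 5.** (i) *With absolute constants, $E\exp\{c\Delta_k/(1+\sqrt{\tau(k+L^2)})\}\le C$.*

(ii) *Outside a negligible event the following holds for all $r$ in the slice and all $k\le\kappa/10$. If $k'$ is defined by $V_{k'+1,r}=V_{k+1,n}$, then*
$$V_{k'+1,r}\le v_k,\qquad k\le k'\le8(k+L^2),\qquad|S^{(r)}_{k'}-S_k^{(n)}|\le\Delta_k .$$

*Proof.* The supremum of $|Z_{n,r}(v)|$ over $v\le v_k$ is a submartingale in $r$. By Doob's inequality it suffices to treat the last $r$ in the slice.

By (3.9), that supremum is at most $1+\max_{i\le N^*}|S_i'|$. Here $S'$ is the walk of the new observations, and $N^*$ is the number of them below $v_k$. Let $a=1+(EN^*)^{1/2}$ and $x\ge8$. Then $P\{N^*>xa^2\}\le e^{-x}$, and (3.1) gives $P\{\max_{i\le xa^2}|S_i'|>xa\}\le2e^{-cx}$. Since $EN^*\le2\tau(k+L^2)$, this proves (i).

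By Chernoff's bound, outside a negligible event we have for all $k\le\kappa$ that $V_{k+1,n}\le v_k$, and that at most $8(k+L^2)$ of $V_1,\dots,V_{2n}$ lie below $v_k$. Moreover $S^{(r)}_{k'}-S^{(n)}_k=Z_{n,r}(V_{k+1,n})$. This gives (ii). □

**Lemma 6.** *Let $\rho=0$. Then*
$$P(\mathcal S_n\cap\mathcal S_r)\le\begin{cases}C\kappa^{-1/2}\exp(-cL\sqrt{1-n/r}),& n\le r\le nL^{12},\\[2pt] C\kappa^{-1/2}\big(k_r^{-1/2}+(n/r)^{1/3}\big),& r>nL^{12}.\end{cases}$$

*Proof.* Suppose first that $r>nL^{12}$, and let $j=\min(k_r,\lceil(r/n)^{2/3}\rceil)$. Ranks are independent of order statistics. So, given $\mathcal S_r$, the probability that one of the $j+1$ smallest of $V_1,\dots,V_r$ has index at most $n$ is at most $(j+1)n/r$.

If there is no such observation, $\mathcal S_r$ implies that the walk $S'$ of $V_{n+1},\dots,V_r$ satisfies $\sigma S'_k\ge0$ for $k\le j$. This event is independent of $\mathcal S_n$. Thus
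$$P(\mathcal S_n\cap\mathcal S_r)\le Cj^{-1/2}P(\mathcal S_n)+(j+1)(n/r)P(\mathcal S_r),$$
which is the second bound.

Now let $n<r\le nL^{12}$ and $\theta=n/r$. Write $S,\xi$ for the variables of the sample of size $r$. Let $\chi_i$ indicate that $V_{i,r}$ has index at most $n$, and put $D_k=\sum_{i\le k}(\chi_i-\theta)$. The $\chi_i$ are independent of the $\xi_i$. The first $\kappa$ of them can be replaced by iid Bernoulli($\theta$) variables at a total variation cost $O(\kappa^2/r)$. This cost is negligible because $\kappa=n^{o(1)}$.

From $\log(V_{k+1,r}/V_{i,r})=\sum_{h=i}^k\xi_h/h$ we get the identity
$$Z_n(V_{k+1,r})=\theta S_k+\Big(\sum_{i\le k}\frac{D_i}i-D_k\Big)+\sum_{i\le k}\frac{D_i}i(\xi_i-1).$$
By Burkholder's inequality, the maximum of the last sum over $k\le\kappa$ has $q$th moment $O(L^{q/2})$ for every $q$.

Couple $D_k$ with $\sqrt{\theta(1-\theta)}\,W'(k)$, where $W'$ is a Brownian motion independent of the $\xi_i$. The process
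$$\beta(t)=\int_0^tW'(s)\frac{ds}s-W'(t)$$
is again a standard Brownian motion, as its covariance shows (see Jeulin and Yor, 1990). Outside a negligible event, for $k\le\kappa$ and $k\le t\le k+1$,
$$Z_n(V_{k+1,r})=\theta S_k+\sqrt{\theta(1-\theta)}\,\beta(t)+O(\kappa^{1/10}).$$
On $\mathcal S_n\cap\mathcal S_r$ we have $\sigma S_k\ge0$ and, by (3.9), $\sigma Z_n(V_{k+1,r})\ge-1$ for all $k\le\kappa$.

Let $j=\lceil\sqrt\kappa\rceil$. Couple the walk after time $j$ with a Brownian motion $W$ independent of $\xi_1,\dots,\xi_j$ and $\beta$. Put
$$\mathbf B(t)=\sigma\big(S_j+W(t),\ \beta(j+t)\big)+(\kappa^{1/4},\kappa^{1/4}).$$
Since $\sqrt\theta\ge L^{-6}$, on $\mathcal S_n\cap\mathcal S_r$ and outside a negligible event this planar Brownian motion stays for time $\kappa-j$ in the wedge
$$\{z:\ z_1>0,\ \sqrt\theta\,z_1+\sqrt{1-\theta}\,z_2>0\}.$$
The opening of the wedge is $\pi/a=\pi-\arcsin\sqrt{1-\theta}$. Hence $1+\sqrt{1-\theta}/\pi\le a\le2$.

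For a start at $z$, the exit time $T$ satisfies
$$P_z\{T>t\}\le C(|z|/\sqrt t)^a,\quad\text{uniformly in }a\in[1,2].\tag{3.10}$$
The exponent is due to Spitzer (1958), and the uniform bound can be seen as follows. Let $h(z)=|z|^a\sin(a\arg z)$ in the wedge, with the argument measured from one edge, and let $h=0$ outside. This function is harmonic in the wedge. It is nondecreasing along every direction in the closed wedge, which includes both coordinate directions. Optional stopping and Harris' inequality give
$$|z|^a\ge E_z[h(\mathbf B(t));T>t]\ge P_z\{T>t\}\,E_0h(\mathbf B(t))\ge ct^{a/2}P_z\{T>t\}.$$

Optional stopping of $S_k^2-k$ shows that $E[S_j^2;\ \sigma S_k\ge0,\ k\le j]\le C\sqrt j$. Also $|\mathbf B(0)|^a\le j^{a/2}(1+|\mathbf B(0)|^2/j)$. So (3.10) yields, up to a negligible term,
$$P(\mathcal S_n\cap\mathcal S_r)\le C\kappa^{-a/2}E\big[|\mathbf B(0)|^a;\ \sigma S_k\ge0,\ k\le j\big]\le Cj^{-1/2}(j/\kappa)^{a/2}\le C\kappa^{-1/2-(a-1)/4}.$$
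This is the first bound. □

*Proof of Theorem 2.* Suppose that (2.4) converges. Take $\tau=c_1L^{-2}$, with $c_1\le1$ to be chosen. Suppose $\mathcal O_r$ occurs for some $r$ in the slice. We apply Lemma 5(ii) and then (3.2) at sample size $r$. Outside a negligible event, they show that for one sign $s$,
$$sS_k^{(n)}\ge-g(k),\qquad g(k)=\Delta_k+C(1+k\kappa^{-1/2}),\qquad k\le\kappa/10 .$$
The boundary $g$ is independent of $S^{(n)}$, so Lemma 2 applies conditionally on it.

By Lemma 5(i), $\Delta_{2^i}=\zeta_i(1+\sqrt{\tau2^i})$ with $Ee^{c\zeta_i}\le C$, where the constants do not depend on $c_1$. The product in Lemma 2 has $I+1\le2L$ factors and is at most
$$C\prod_{i\le I}\big(1+C\zeta_i2^{-i/2}\big)\cdot\exp\Big(C\sqrt\tau\sum_{i\le I}\zeta_i\Big).$$
We have $\|\zeta_i\|_q\le Cq$. Hölder's inequality with exponents $4(i+1)^2$ therefore bounds the $L^2$ norm of the first factor. By Jensen's inequality, the second factor is bounded in $L^2$ if $c_1$ is small.

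So $\mathcal O_r$ occurs somewhere in the slice with probability at most $C\kappa^{-1/2}$. Since $O(L^2)$ slices cover $[n,2n]$,
$$P\Big(\bigcup_{n\le r\le2n}\mathcal O_r\Big)\le Ck_n^{-1/2}\log^2k_n .$$
By (3.8) and the Borel–Cantelli lemma, $\mathcal O_n$ occurs only finitely often.

Now suppose that (2.4) diverges, so that $\rho=0$, and fix $\epsilon<1$. Put $\omega_n=n^{-1}\log^2k_n$. With sums starting from a large fixed index, let
$$\Sigma_N=\sum_{n\le N}\omega_n1_{\mathcal E_n},\qquad s_N=\sum_{n\le N}\omega_nk_n^{-1/2}.$$
Then $s_N\to\infty$ by (3.8), and $E\Sigma_N\ge cs_N$ by Lemma 4.

Using $\log k_r\le L+\log(2r/n)$, we find
$$\sum_{n\le r\le nL^{12}}\omega_re^{-cL\sqrt{1-n/r}}\le CL^2\big(n^{-1}+L^{-2}+e^{-cL/2}\log L\big)\le C$$
and
$$\sum_{r>nL^{12}}\omega_r(n/r)^{1/3}\le C\int_{L^{12}}^\infty(L+\log x)^2x^{-4/3}dx\le C.$$
Since $\mathcal E_n\subset\mathcal S_n$, Lemma 6 gives $E\Sigma_N^2\le C(s_N+s_N^2)$. By the Paley–Zygmund inequality, $\Sigma_N\to\infty$ with positive probability, and then $\mathcal E_n$ occurs infinitely often. The latter event is invariant under finite permutations of the $V_i$. It has probability one by the Hewitt–Savage law. □

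*Proof of Theorem 3.* (i) Fix $0<\delta<1/12$ with $1/3-6\delta\ge p/2$, and take $\tau=\kappa^{-3\delta}$. Put
$$i_0=\lceil\log_2\kappa^{1/3+\delta}\rceil,\qquad i_1=\lfloor\log_2\kappa^{1-3\delta}\rfloor,\qquad a_i=\kappa^{-\delta}2^{i/2}\quad(i_0\le i<i_1).$$
We show that a miss forces the walk to spend little time near zero, and that this property is stable across the slice.

Let $\mathcal B_r$ be the event that both of the following hold:

- $|H_{k,r}-\gamma|>\epsilon(3\kappa)^{-1/2}$ for all $k\le\kappa$.
- For some $i$, more than $L^2a_i^2$ indices $k\in(2^i,2^{i+5}]$ have $|S^{(r)}_k|\le2a_i$.

The first condition follows from $\mathcal M_r(\epsilon)$, because $k_r\le3\kappa$.

We claim that $\mathcal B_r$ is negligible, uniformly for $r$ in the slice. Work with the sample of size $r$ and write $a=a_i$. For $2^i<k\le2^{i+6}$ we have $|b_k|\le a$ and $1/a=o(k\kappa^{-1/2})$. So by Lemma 1(ii), outside a negligible event, $|S_k+b_k|\le1/a$ contradicts the first condition.

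Start from a time $k\in(2^i,2^{i+5}]$ at which $|S_k|\le2a$. Let $N$ count the $h\in(k+a^2/2,k+a^2]$ with $|S_h+b_h|\le1/a$. The local limit theorem and the density bound give
$$EN\ge c,\qquad EN^2\le EN\Big(1+C\sum_{d\le a^2}a^{-1}d^{-1/2}\Big)\le C\,EN.$$
Thus $P\{N\ge1\}\ge c$. The second condition provides at least $L^2/2$ such trials, begun at stopping times more than $a^2$ apart. They all fail with probability at most $e^{-cL^2}$, which proves the claim.

The event $\mathcal B_r$ is a fixed function of $V_{1,r},\dots,V_{\kappa+1,r}$. These values change only when $V_r$ is among them. That happens with probability $(\kappa+1)/r$, independently of the order statistics. Hence $P(\bigcup_r\mathcal B_r)\le(\kappa+2)\max_rP(\mathcal B_r)$, which is still negligible.

By Lemma 5(i), outside a negligible event $\Delta_{2^{i+1}}\le a_i$ for all $i$. The map $k\mapsto k'$ of Lemma 5(ii) is injective and sends $(2^i,2^{i+1}]$ into $(2^i,2^{i+5}]$. So, outside a negligible event, a miss anywhere in the slice implies
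$$\#\{k\in(2^i,2^{i+1}]:|S_k^{(n)}|\le a_i\}\le L^2a_i^2\qquad\text{for }i_0\le i<i_1.\tag{3.11}$$

Let $T$ be the first time at which one of these counts exceeds its bound, and let $u_i=E|S_{T\wedge2^i}|$. The walk stays in $[-2^{i/2}/L,\,2^{i/2}/L]$ for $2^i$ steps with probability at most $e^{-cL^2}$. Doob's inequality therefore gives
$$P\{T>2^i\}\le e^{-cL^2}+L2^{-i/2}u_i.\tag{3.12}$$

Define $\varphi_a(x)=x^2/a+a/4$ for $|x|\le a/2$, and $\varphi_a(x)=|x|$ otherwise. Then $|x|\le\varphi_a(x)\le|x|+a$, and
$$E\varphi_a(x+\xi_1-1)-\varphi_a(x)\le Ca^{-1}1_{\{|x|\le a\}}+Ce^{-a/4}.$$
Apply this with $a=a_i$ between times $2^i$ and $T\wedge2^{i+1}$, on the event $\{T>2^i\}$. With (3.12) we obtain
$$u_{i+1}\le u_i+CL^2a_iP\{T>2^i\}+C2^ie^{-a_i/4}\le(1+CL^3\kappa^{-\delta})u_i+1 .$$
There are $O(L)$ values of $i$, and $u_{i_0}\le2^{i_0/2}$. Hence $u_{i_1}\le C2^{i_0/2}$. By (3.12), the event (3.11) has probability at most $CL\kappa^{-1/3+2\delta}$.

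Covering $[n,2n]$ by $O(\kappa^{3\delta})$ slices gives
$$P\Big(\bigcup_{n\le r\le2n}\mathcal M_r(\epsilon)\Big)\le Ck_n^{-1/3+6\delta}\le Ck_n^{-p/2}.$$
Now use (3.8) and the Borel–Cantelli lemma.

(ii) Here $\rho=0$. Start from a large $n_1$ and define $n_{i+1}=n_ik_{n_i}^6$. Then
$$\sum_{n_i\le n<n_{i+1}}\frac{k_n^{-1/3}}{n\log k_n}\le Ck_{n_i}^{-1/3}.$$
So $\sum_iP(\mathcal M_{n_i}(\epsilon))=\infty$, by (3.8) and Theorem 1.

Let $\mathcal M'_r\supset\mathcal M_r(\epsilon)$ be the event that the strip is missed for $k\le k_r$. Step 4 of the proof of Theorem 1, with $K=1$, gives $P(\mathcal M'_r)\le Ck_r^{-1/3}$. Replace $V_1,\dots,V_n$ by independent copies. This leaves $\mathcal M_r'$ unchanged unless an original or a copy is among the $k_r+1$ smallest values of its sample. Therefore
$$P(\mathcal M_n(\epsilon)\cap\mathcal M_r(\epsilon))\le C(k_nk_r)^{-1/3}+2(k_r+1)n/r .$$
Potter's bound gives $k_r\le2k_n(r/n)^{1/2}$. With $n=n_i$, the last term summed over $r=n_{i+1},n_{i+2},\dots$ is thus $O(k_{n_i}^{-2})$. By the Kochen–Stone lemma, $\mathcal M_n(\epsilon)$ occurs infinitely often with positive probability. The Hewitt–Savage law completes the proof. □

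## 4. Concluding Remark

The test in Theorem 2 is exact. The two conditions of Theorem 3 leave a gap at the exponent $2/3$; for example, they do not decide the case $A(t)=(\log t)^{-3/2}(\log\log t)^{-1}$. Closing the gap would require counting the sample sizes at which the plot jumps over the strip unusually often. We also have no results for serially dependent data, where the random walk representation is lost.
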